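# A Short Proof of the Equilibrium Characterization for Distributionally Robust Games with Risk-Averse Players

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game Theory, Distributionally Robust Optimization, Conditional Value at Risk, Linear Programming.

**Abstract.** We consider finite games without private information in which each player minimizes a worst-case Conditional Value at Risk. The ambiguity set is nonempty and is specified by a bounded polyhedral support, a mean, and a bound on the expected $\ell_1$-deviation from the mean. Loizou (2016) showed that the equilibria of such a game form a projection of the solution set of an explicit multilinear system. His proof uses Sion's minimax theorem, duality for moment problems and three linear programming duals. We prove the same theorem, for the same system, by dualizing one smaller linear program. The probabilistic part consists of one pointwise inequality and one two-point distribution. The proof also identifies these games with robust games in which each player has an explicit polytope as uncertainty set.

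## 1 INTRODUCTION

In the finite games of Nash (1951) the payoffs are known. Harsanyi (1967–68) allowed them to be random with a commonly known distribution. Aghassi and Bertsimas (2006) replaced the distribution by an uncertainty set, and for bounded polyhedral sets they described the equilibria by a multilinear system.

Loizou (2015, 2016) studied players who know only that the distribution lies in an ambiguity set, and who minimize the worst-case Conditional Value at Risk (CVaR) of their loss. His main result (Loizou, 2016, Theorem 4.1) gives a multilinear system for the equilibria when the ambiguity set prescribes a bounded polyhedral support, a mean in that support, and a bound on the expected $\ell_1$-deviation.

His proof, the only one known to us, has five duality steps. It exchanges a supremum over distributions with a minimum by the theorem of Sion (1958). It then dualizes a moment problem, and next each of two semi-infinite constraints. Finally it dualizes a best-response program with eleven groups of variables.

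In this paper we start from the system instead of deriving it, and we establish two facts. First, any solution certifies a best response: one half of the constraints bounds the risk of the chosen strategy from above, and the other half bounds the risk of every strategy from below. This needs only the definition of CVaR. Second, the system of a single player always has a solution. This follows by dualizing a linear program with three groups of variables. To certify a *given* best response, we apply the second fact to the player's full problem and to the problem in which that response is the only option, and we take half of each solution.

Linear programming duality is the only external theorem used. In particular, no regularity condition for infinite-dimensional duality has to be checked. The argument covers supports without interior, means on the boundary, a zero deviation bound and risk-neutral players.

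The ingredients have precedents. Bounding an expectation by a pointwise majorant is the classical method for Chebyshev-type inequalities (Isii, 1962). Extremal distributions with few atoms under mean absolute deviation information go back to Ben-Tal and Hochman (1972). Closest in method are Hanasusanto et al. (2017) and Zhen et al. (2021), who build on Beck and Ben-Tal (2009) and read the variables of a finite dual program as a discrete distribution. Zhen et al. use this to replace semi-infinite duality by convex analysis for general worst-case expectations. Our contribution is the direct argument for this game: the reduction to a single deviation vector, the explicit recovery of all variables of the system from one small dual, and the combination of two solutions.

For other models of distributionally robust games we refer to Bauso et al. (2017) and Liu et al. (2018). Gangwani and Sinha (2026) give complementarity formulations for games with coherent risk measures under an empirical distribution.

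Section 2 fixes notation and Section 3 recalls the model. Section 4 states the theorem and three lemmas. Section 5 gives a by-product of the proof, Section 6 applies it to an example, and Section 7 concludes. The proofs are in the appendix.

## 2 NOTATION AND DEFINITIONS

Inequalities and absolute values of vectors are componentwise. We write $e$ for an all-ones vector, $[t]^+=\max\{t,0\}$, and
$$S_a=\{u\in\mathbb R^a: u\ge0,\ e^\top u=1\}.$$

There are $N$ players. Player $i$ has $a_i<\infty$ actions and plays a mixed strategy $x^i\in S_{a_i}$. The strategies of the others are denoted by $x^{-i}$. We identify a payoff matrix $P$ with $p=\operatorname{vec}(P)\in\mathbb R^n$, where $n=N\prod_i a_i$, and we write $\tilde p$ when it is random. The expected payoff $\pi_i$ is bilinear in $p$ and the player's own strategy $u$, so
$$\pi_i(P;x^{-i},u)=p^\top Y^i(x^{-i})\,u \tag{1}$$
for an $n\times a_i$ matrix $Y^i(x^{-i})$ that is multilinear in $x^{-i}$.

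We use the following textbook result (Schrijver, 1986, Chapter 7).

**Linear programming duality.** *If $\max\{c^\top z: Mz\le r\}$ is feasible and bounded above, then it has an optimal solution $z$, and there is $y\ge0$ with $M^\top y=c$ and $r^\top y=c^\top z$.*

## 3 THE MODEL

Let $W\in\mathbb R^{k\times n}$, $h\in\mathbb R^k$ and $\mathcal U=\{p: Wp\le h\}$. The players have no private information and share the ambiguity set
$$\mathcal F=\{Q:\ Q[\tilde p\in\mathcal U]=1,\ \ \mathbb E_Q[\tilde p]=m,\ \ \mathbb E_Q\|\tilde p-m\|_1\le s\}. \tag{2}$$

The CVaR of a bounded loss $L$ at risk level $\varepsilon\in(0,1]$ is (Rockafellar and Uryasev, 2000)
$$Q\text{-CVaR}_\varepsilon(L)=\min_{\zeta\in\mathbb R}\Big(\zeta+\tfrac1\varepsilon\,\mathbb E_Q[L-\zeta]^+\Big). \tag{3}$$
For $c\in\mathbb R^n$ we put
$$R_\varepsilon(c)=\sup_{Q\in\mathcal F}\ Q\text{-CVaR}_\varepsilon(-\tilde p^\top c). \tag{4}$$

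**Definition 3.1.** Let $\varepsilon_i$ be the risk level of player $i$. A tuple $(x^1,\dots,x^N)$ of mixed strategies is an *equilibrium* of the distributionally robust game (DRG) if, for every $i$, the strategy $x^i$ minimizes $R_{\varepsilon_i}(Y^i(x^{-i})u)$ over $u\in S_{a_i}$.

**Standing assumptions.** *The polyhedron $\mathcal U$ is bounded, $m\in\mathcal U$, $s\ge0$, and all risk levels lie in $(0,1]$.*

These are the assumptions of Loizou (2016). The conditions $m\in\mathcal U$ and $s\ge0$ say exactly that $\mathcal F$ is nonempty.

## 4 COMPUTING EQUILIBRIA OF DRG

Let $Y$ be any real $n\times a$ matrix with $a\ge1$, let $\varepsilon\in(0,1]$, and put $\sigma=(1-\varepsilon)/\varepsilon$. The system $\Sigma_\varepsilon(Y)$ has unknowns $x\in S_a$ and $\rho\in\mathbb R$, together with the auxiliary unknowns of two blocks of constraints.

Block (A) has auxiliary unknowns $\alpha,\zeta,\gamma\in\mathbb R$, $\ \xi,\theta\in\mathbb R^k$ and $\beta,\lambda,\kappa,\delta,\nu\in\mathbb R^n$:

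$$\zeta+\tfrac1\varepsilon(\alpha+m^\top\beta+s\gamma)=\rho, \tag{A1}$$
$$\beta=\kappa-\lambda+W^\top\xi,\qquad \alpha+m^\top(\kappa-\lambda)+h^\top\xi\ge0, \tag{A2}$$
$$\beta+Yx=\nu-\delta+W^\top\theta,\qquad \alpha+\zeta+m^\top(\nu-\delta)+h^\top\theta\ge0, \tag{A3}$$
$$\lambda+\kappa\le\gamma e,\quad \delta+\nu\le\gamma e,\quad \lambda,\kappa,\delta,\nu\ge0,\quad \xi,\theta\le0,\quad\gamma\ge0. \tag{A4}$$

Block (B) has auxiliary unknowns $\tau,f,\phi,g\in\mathbb R^n$:

$$\rho e\le Y^\top f, \tag{B1}$$
$$-\tau-f=\tfrac1\varepsilon m, \tag{B2}$$
$$W\tau\ge-\sigma h,\qquad Wf\ge-h, \tag{B3}$$
$$-\tau+\phi\le\sigma m,\quad \tau+\phi\le-\sigma m,\quad -f+g\le m,\quad f+g\le-m,\quad \phi,g\le0, \tag{B4}$$
$$-e^\top g-e^\top\phi\le\tfrac1\varepsilon s. \tag{B5}$$

For $Y=Y^i(x^{-i})$ and $\varepsilon=\varepsilon_i$ this is system (12) of Loizou (2016), with the constraints regrouped and the player index suppressed.

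**Theorem 4.1** (Loizou, 2016). *Consider an $N$-player DRG with ambiguity set (2), under the standing assumptions. Conditions 1 and 2 below are equivalent.*

**Condition 1)** *The tuple $(x^1,\dots,x^N)$ is an equilibrium.*

**Condition 2)** *For every $i$, the system $\Sigma_{\varepsilon_i}(Y^i(x^{-i}))$ has a solution with $x=x^i$.*

The proof rests on three lemmas. They hold under the standing assumptions for every $Y$ and $\varepsilon$ as above. The first reduces block (B) to a single vector. Put $b=h-Wm\ge0$ and
$$D_\varepsilon=\{d\in\mathbb R^n:\ -\sigma b\le Wd\le b,\ \ 2\varepsilon\|d\|_1\le s\}. \tag{5}$$

**Lemma 4.2.** *For given $\rho$, block (B) is solvable if and only if $\rho e\le-Y^\top(m+d)$ for some $d\in D_\varepsilon$.*

**Lemma 4.3.** *Every solution of $\Sigma_\varepsilon(Y)$ satisfies*
$$R_\varepsilon(Yx)\le\rho\le R_\varepsilon(Yu)\qquad\text{for all }u\in S_a. \tag{6}$$
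*In particular, $\rho=R_\varepsilon(Yx)=\min_{u\in S_a}R_\varepsilon(Yu)$.*

**Lemma 4.4.** *The system $\Sigma_\varepsilon(Y)$ has a solution.*

## 5 THE AMBIGUITY SET

Coherent risk measures are known to correspond to uncertainty sets (Bertsimas and Brown, 2009; Natarajan et al., 2009). The lemmas identify the set that belongs to (2). This is not needed for Theorem 4.1.

**Proposition 5.1.** *Under the standing assumptions, for all $c\in\mathbb R^n$,*
$$R_\varepsilon(c)=\max_{d\in D_\varepsilon}\ -(m+d)^\top c. \tag{7}$$
*Hence the DRG has the same equilibria as the robust game in which player $i$ maximizes the worst-case payoff over the polytope $m+D_{\varepsilon_i}$.*

If $\varepsilon=1$, or $s=0$, or $\mathcal U$ is a single point, then $D_\varepsilon=\{0\}$. When this holds for every player, we obtain the complete information game with payoffs $m$. This recovers the three special cases in Propositions 5.1–5.3 of Loizou (2016).

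## 6 ILLUSTRATIVE EXAMPLE

Consider the inspection game of Loizou (2016). An employee chooses the row and an employer chooses the column. The wage is $15$, the cost of work is $c_W$, its value is $v$, and the cost of inspection is $c_I$.

| | Inspect | Do not inspect |
|---|---|---|
| Shirk | $(0,\ -c_I)$ | $(15,\ -15)$ |
| Work | $(15-c_W,\ v-15-c_I)$ | $(15-c_W,\ v-15)$ |

The support is given by $(c_W,v,c_I)\in[8,12]\times[16,24]\times[4,6]$, the mean is its midpoint, and $s=4$. Let the employer be risk neutral ($\varepsilon_2=1$), and put $\sigma_1=(1-\varepsilon_1)/\varepsilon_1$.

The support constraints in (5) allow $c_W$ to rise above its mean by at most $G=2\min\{1,\sigma_1\}$. Raising $c_W$ alone by $G$ gives $\|d\|_1=2G$, which satisfies $2\varepsilon_1\|d\|_1\le4$. By Proposition 5.1, if the employee shirks with probability $q$ and the employer inspects with probability $r$, then the employee maximizes
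$$15q(1-r)+(1-q)(5-G).$$

The employer's expected gain from inspecting is $15q-5$. In an equilibrium, $q>1/3$ would force $r=1$ and then $q=0$, while $q<1/3$ would force $r=0$ and then $q=1$. So $q=1/3$, the employee is indifferent, and the unique equilibrium is
$$(q,r)=\Big(\frac13,\ \frac{10+G}{15}\Big).$$
Thus $r=2/3$ for $\varepsilon_1=1$, $r=32/45$ for $\varepsilon_1=3/4$, and $r=4/5$ for $\varepsilon_1\le1/2$.

Table 3 of Loizou (2016) lists different profiles for $\varepsilon_1<1$, obtained by an approximate numerical method. By the calculation above they are not equilibria. This does not affect his theorem.

## 7 CONCLUSIONS

For ambiguity sets of the form (2) satisfying the standing assumptions, the multilinear description of equilibria follows from the definition of CVaR and the dual of one linear program. Each half of the system has a direct meaning. Block (A) describes a function that dominates the excess loss, and block (B) describes a worst-case distribution with at most two atoms.

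## APPENDIX

We drop the subscript $\varepsilon$ from $R$, $D$ and $\Sigma$.

**Proof of Lemma 4.2.** Since $1+\sigma=1/\varepsilon$, the solutions of (B2) are exactly
$$f=-m-d,\qquad \tau=d-\sigma m\qquad(d\in\mathbb R^n).$$
With this substitution, (B1) reads $\rho e\le-Y^\top(m+d)$ and (B3) reads $-\sigma b\le Wd\le b$. Condition (B4) reads $\phi\le-|d|$ and $g\le-|d|$. Such $\phi$ and $g$ can be chosen to satisfy (B5) if and only if $2\|d\|_1\le s/\varepsilon$. ∎

**Proof of Lemma 4.3.** *Upper bound.* Let $p\in\mathcal U$. By (A4) we have $|\kappa-\lambda|\le\gamma e$ and $\xi^\top(Wp-h)\ge0$. So (A2) gives
$$\alpha+p^\top\beta\ \ge\ (p-m)^\top(\kappa-\lambda)+\xi^\top(Wp-h)\ \ge\ -\gamma\|p-m\|_1 .$$
In the same way, (A3) gives $\alpha+\zeta+p^\top(\beta+Yx)\ge-\gamma\|p-m\|_1$. Together these say that
$$[-p^\top Yx-\zeta]^+\le\alpha+p^\top\beta+\gamma\|p-m\|_1\qquad(p\in\mathcal U).$$
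Under any $Q\in\mathcal F$ the right side has expectation at most $\alpha+m^\top\beta+s\gamma$. By (3) and (A1), $R(Yx)\le\rho$.

*Lower bound.* Let $d\in D$. We claim that some $Q\in\mathcal F$ gives mass at least $\varepsilon$ to the point $m+d$.

If $\varepsilon<1$, put mass $\varepsilon$ at $m+d$ and mass $1-\varepsilon$ at $m-d/\sigma$. Both points lie in $\mathcal U$ because $-\sigma b\le Wd\le b$. Since $(1-\varepsilon)/\sigma=\varepsilon$, the mean is $m$ and the expected deviation is $2\varepsilon\|d\|_1\le s$.

If $\varepsilon=1$, then $Wd\ge0$, so $m-td\in\mathcal U$ for all $t\ge0$. As $\mathcal U$ is bounded, $d=0$, and we take the point mass at $m$. This proves the claim.

For $c\in\mathbb R^n$ put $\ell=-(m+d)^\top c$. For this $Q$ and every real $z$,
$$z+\tfrac1\varepsilon\mathbb E_Q[-\tilde p^\top c-z]^+\ \ge\ z+[\ell-z]^+\ \ge\ \ell .$$
Therefore
$$R(c)\ge-(m+d)^\top c\qquad(d\in D,\ c\in\mathbb R^n). \tag{8}$$
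With $d$ as in Lemma 4.2 and any $u\in S_a$, we get $R(Yu)\ge-(m+d)^\top Yu\ge\rho\,e^\top u=\rho$. ∎

**Proof of Lemma 4.4.** Maximize $\rho$ over $(\rho,d,t)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ subject to the constraints below. The right column names their nonnegative multipliers.

$$\begin{array}{rcl|c}
\rho e+Y^\top d&\le&-Y^\top m&x\\
Wd&\le&b&-\theta\\
-Wd&\le&\sigma b&-\xi\\
d-t&\le&0&2\kappa\\
-d-t&\le&0&2\lambda\\
e^\top t&\le&s/(2\varepsilon)&2\gamma
\end{array}$$

The program is feasible: take $d=t=0$ and $\rho$ sufficiently negative. The last five constraints force $d$ into the bounded set $D$, so the first bounds $\rho$ from above. Take an optimal solution. By Lemma 4.2, block (B) is solvable for its value $\rho$.

Linear programming duality gives $x,\lambda,\kappa\ge0$, $\gamma\ge0$ and $\theta,\xi\le0$ such that
$$e^\top x=1,\qquad Yx=W^\top(\theta-\xi)+2(\lambda-\kappa),\qquad \lambda+\kappa=\gamma e, \tag{9}$$
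$$\rho=-m^\top Yx-b^\top\theta-\sigma b^\top\xi+s\gamma/\varepsilon. \tag{10}$$
The three equations in (9) belong to the variables $\rho$, $d$ and $t$, and (10) is the equality of optimal values. Define
$$\delta=\kappa,\qquad \nu=\lambda,\qquad \beta=\kappa-\lambda+W^\top\xi,$$
$$\alpha=-m^\top\beta-b^\top\xi,\qquad \zeta=b^\top(\xi-\theta)-m^\top Yx.$$

By (9) and these definitions, $x\in S_a$, condition (A4) holds, and so do the equations in (A2) and (A3). Using those equations and $h=b+Wm$, the left sides of the inequalities in (A2) and (A3) become
$$\alpha+m^\top\beta+b^\top\xi\qquad\text{and}\qquad\alpha+\zeta+m^\top(\beta+Yx)+b^\top\theta .$$
Both are zero by the choice of $\alpha$ and $\zeta$. Finally, the left side of (A1) is
$$b^\top(\xi-\theta)-m^\top Yx+\tfrac1\varepsilon(s\gamma-b^\top\xi),$$
which equals $\rho$ by (10), because $1-1/\varepsilon=-\sigma$. So block (A) holds as well. ∎

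**Proof of Theorem 4.1.** Condition 2 implies Condition 1 by Lemma 4.3, applied to each player.

Assume Condition 1 and fix $i$. Put $\varepsilon=\varepsilon_i$, $Y=Y^i(x^{-i})$ and $c=Yx^i$. By Lemma 4.4, both $\Sigma(Y)$ and $\Sigma(c)$ have solutions, where $c$ is regarded as a matrix with one column. Lemma 4.3 determines their values of $\rho$.

- A solution of $\Sigma(Y)$ has $\rho=\min_{u\in S_{a_i}}R(Yu)=R(c)$, since $x^i$ is a best response.
- A solution of $\Sigma(c)$ has $x=1$, since $S_1=\{1\}$, and so it also has $\rho=R(c)$.

Take the auxiliary unknowns of block (B) from the first solution and those of block (A) from the second. Block (B) does not involve $x$. Block (A) involves $Y$ and $x$ only through their product, and $Yx^i=c\cdot1$. The two blocks share only $\rho$, which has the same value in both solutions. Hence these values solve $\Sigma(Y)$ with $x=x^i$. ∎

**Proof of Proposition 5.1.** Inequality (8) gives "$\ge$" in (7). By Lemmas 4.4 and 4.3, the system $\Sigma(c)$ has a solution with $\rho=R(c)$. Lemma 4.2 then yields $d\in D$ with $R(c)\le-(m+d)^\top c$, which proves (7). The statement about equilibria follows from (1) and Definition 3.1. ∎
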